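# Nearly Optimal Support Size For $(1+\epsilon)$-Approximate $k$-Sparse Wasserstein Barycenter With Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse Wasserstein Barycenter (WB) summarizes $m$ distributions by a few weighted points. The known polynomial-time algorithms either lose a constant factor or return a support that grows with $m$. We determine how many points the factor $1+\epsilon$ requires, up to a polylogarithmic factor in $1/\epsilon$. First, we give a polynomial-time $(1+\epsilon)$-approximation for $k$-sparse WB with $O(k/\epsilon^2)$ points, for any number of distributions in any dimension. With $z$ outliers, it uses $O(k/(\delta\epsilon^2))$ points and discards weight at most $(1+\delta)z$. For unit weights it can instead use $O((k+z)/\epsilon^2)$ points and discard exactly $z$. Further, we prove that achieving the factor $1+\epsilon$ with $k/(\epsilon^2\,\mathrm{polylog}(1/\epsilon))$ points is NP-hard. Finally, we show that distributions with $N$ points each always have a $(1+\epsilon)$-optimal barycenter with $O(N/\epsilon^2)$ points, and that this bound is also nearly tight.

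## 1 Introduction

Let $P$ and $S$ be finite weighted point sets in $\mathbb R^d$, with weight functions $w_P,w_S$ and total weights $n$ and $n-z$. Their **Wasserstein distance with $z$ outliers** is given by

$$\mathcal W_{-z}^2(P,S)=\min_{f\ge0}\sum_{x\in S}\sum_{p\in P}f_{xp}\|x-p\|^2,$$

subject to $\sum_pf_{xp}=w_S(x)$ and $\sum_xf_{xp}\le w_P(p)$. For an input $\mathbb P=\{P_1,\dots,P_m\}$ of sets of total weight $n$, define

$$\mathtt{Cost}_{-z}(\mathbb P,S)=\frac1m\sum_{j=1}^m\mathcal W^2_{-z}(P_j,S).$$

The problem of **$k$-sparse WB with $z$ outliers** [19] minimizes this cost over all $S$ with at most $k$ points. We denote the optimum by $\mathtt{OPT}_k$. Throughout, each $P_j$ has at most $N$ points, $w_{\min}$ is the smallest input weight, and $\hat z=\lceil z/w_{\min}\rceil$.

Yang and Ding [19] obtained constant factors using either $O(k+\hat z)$ points or $2z$ outliers. They then asked whether the loss inherited from their clustering subroutines can be avoided. In low dimension they reached the factor $1+\epsilon$ by enlarging the support to a grid, whose size is linear in $m$ and exponential in $d$. This leaves the basic trade-off open, even for $z=0$:

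*How many support points does a $(1+\epsilon)$-approximation need?*

For $m=1$ and $z=0$ the problem is $k$-means, where $O(k\log(1/\epsilon))$ centers suffice [15]. Larger $m$ brings two difficulties. A single weight vector must fit $mN$ marginal constraints. Moreover, a tiny error in the weights can force mass across an arbitrarily large distance. **Our contributions are as follows.**

- We give a $(1+\epsilon)$-approximation whose support size is independent of $m$, $d$ and $N$ (Theorem 3). It uses $O((k+\hat z)/\epsilon^2)$ points with exactly $z$ outliers, or $O(k/(\delta\epsilon^2))$ points with at most $(1+\delta)z$ outliers. Thus both constant factors of [19] become $1+\epsilon$, in every dimension, at the price of a factor $O(1/\epsilon^2)$ in the support.

- We prove that the exponent $2$ is optimal unless $\mathrm P=\mathrm{NP}$, already for $z=0$ (Theorem 5). So WB needs exponentially more extra points per center than $k$-means does.

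- We settle the corresponding existence question. Every barycenter can be compressed to $O(N/\epsilon^2)$ points, for every $z$ (Theorem 2). Some instances require $N/(\epsilon^2\,\mathrm{polylog}(1/\epsilon))$ points (Theorem 4).

**Remark 1.** Like the $(1+\epsilon)$-approximation of [19], our algorithm relaxes the sparsity requirement. We do not give an approximation scheme with exactly $k$ points.

### 1.1 Related Works

**Wasserstein barycenter.** For $z=0$, some exact barycenter has at most $mN-m+1$ points [2], and one can be computed in polynomial time for fixed $d$ [1]. Wang and Xie gave a PTAS in arbitrary dimension with unrestricted support (see [7, Table 1]). The $k$-sparse problem is NP-hard [5]. Given an $\alpha$-approximation for $k$-means, its factor for $z=0$ was improved from $(2+\sqrt\alpha)^2$ [19] to $1+4\alpha+\epsilon$ [18], and then to $1+2\alpha+\epsilon$ [7].

**Extra centers.** The factor $1+\epsilon$ is achievable with $O(k\log(1/\epsilon))$ centers for capacitated clustering as well [6]. Our LP and its filtering follow Lin and Vitter [14]. Our reduction builds on Feige's [8]. A loss of order $1/\sqrt T$ under $T$-fold covering also appears in maximum multi-coverage [4].

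**Sampling for optimal transport.** Resampling bounds for discrete measures have an additive error that depends on the diameter [10, 13]. The closest work to our Section 3 is the coreset construction for capacitated clustering by Prabhu, Schwiegelshohn, Shyam and Waingarten [16]. They also analyze mass-preserving sampling through anchored dual solutions. Applied to a barycenter viewed as an unweighted data set, their results give $O(N\epsilon^{-2}\log M)$ points in an $M$-point metric, or $\tilde O(N\epsilon^{-6})$ points in $\mathbb R^d$. Theorem 2 sharpens these bounds and allows weights and outliers. Such coresets do not yield Theorem 3, since the dual has $N$ variables for each $P_j$. Our main new step, Lemma 2, reduces its effective dimension to the number of anchors.

## 2 Preliminaries

We write $x^+=\max\{x,0\}$, and $\mathtt d(x,H)$ for the distance from $x$ to a set $H$. All hidden constants are absolute.

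**Definition 1 (Plan).** A *plan* consists of a finite set $A\subset\mathbb R^d$, weights $s_a>0$, and flows $f^j_{ap}\ge0$ for $a\in A$ and $p\in P_j$, such that

$$\sum_{p\in P_j}f^j_{ap}=s_a,\qquad \sum_{a\in A}f^j_{ap}\le w_{P_j}(p).\tag{1}$$

It has $n-\sum_as_a$ outliers. We let $V_j=\sum_{a,p}f^j_{ap}\|a-p\|^2$ and call $V=\frac1m\sum_jV_j$ its *cost*.

**Definition 2 ($K$-spread plan).** A plan is *$K$-spread* if there are numbers $y_a\ge0$ with $\sum_ay_a\le K$ such that, for each $j$, all but at most $K$ points $p\in P_j$ satisfy

$$f^j_{ap}\le y_a\,w_{P_j}(p)\quad\text{for all }a\in A.\tag{2}$$

These points are *regular*, and the others are *exceptional*.

Every plan is $N$-spread, by taking $y=0$. The next claim is LP duality.

**Claim 1.** For prices $\beta\in\mathbb R_{\ge0}^P$, let $\varphi(x)=\min_{p\in P}(\|x-p\|^2+\beta_p)$. Then

$$\mathcal W^2_{-z}(P,S)=\max_{\beta\ge0}\Big(\sum_xw_S(x)\varphi(x)-\sum_pw_P(p)\beta_p\Big).$$

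The *pseudo-dimension* of a class $\mathcal G$ of functions is the largest $M$ for which some points $e_1,\dots,e_M$ and thresholds $\tau_1,\dots,\tau_M$ admit all $2^M$ patterns $(\mathbf 1[g(e_i)\le\tau_i])_i$ with $g\in\mathcal G$. The following two claims are proved in the appendix.

**Claim 2.** Let $E$ and $I$ be finite sets. For each $e\in E$, fix an index $i(e)\in I$, constants $c_{e,i}\in\mathbb R\cup\{-\infty\}$ that are not all infinite, and a nondecreasing function $G_e$. The class of functions

$$e\mapsto G_e\Big(\max_{i\in I}(\theta_i+c_{e,i})-\theta_{i(e)}\Big),\qquad\theta\in\mathbb R^I,$$

has pseudo-dimension at most $4|I|$.

**Claim 3.** Let the variables $\xi_a$ be independent, with $\xi_a=1/q_a$ with probability $q_a$ and $\xi_a=0$ otherwise. Let $c_{ap}\ge0$ and $F_a=\sum_pc_{ap}$. Suppose $\mathcal G$ is a class of $[0,1]$-valued functions of the pairs $(a,p)$, with pseudo-dimension at most $\kappa$, where $\kappa\ge1$. Then

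$$\mathbb E\sup_{g\in\mathcal G}\Big(\sum_{a,p}(\xi_a-1)c_{ap}\,g(a,p)\Big)^+=O\Big(\sqrt{\kappa\sum\nolimits_{a:\,q_a<1}F_a^2/q_a}\Big).$$

## 3 Our Anchor based Sampling Algorithm

The input of this section is a $K$-spread plan with $z$ outliers, a set $H$ of at most $K$ *anchors*, and a parameter $T\ge1$. Let

$$\rho_a=\mathtt d(a,H),\qquad R=\sum_as_a\rho_a^2.$$

If $R=0$, the plan has at most $K$ points and we return it. Otherwise we run three steps.

**(1) Form the groups.** Assign each $a$ to a nearest anchor, and ignore the unused anchors. For the group $A_h$ of anchor $h$, define

$$s_h=\sum_{a\in A_h}s_a,\qquad r_h^2=\frac1{s_h}\Big(\frac RK+\sum_{a\in A_h}s_a\rho_a^2\Big),\qquad \sigma_a=\rho_a+2r_h\quad(a\in A_h).$$

**(2) Sample.** Let $q_a=\min\{1,\;T(y_a+Ks_a\sigma_a^2/R)\}$, and draw the variables $\xi_a$ of Claim 3.

**(3) Restore the group weights.** Let $\lambda_h$ be the largest number in $[0,1]$ with

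$$\lambda_h\sum_{a\in A_h}\xi_as_a\le s_h,\qquad\lambda_h\sum_{a\in A_h}\xi_as_a\rho_a^2\le s_hr_h^2.\tag{3}$$

Give each $a\in A_h$ the weight $\lambda_h\xi_as_a$, and place the rest of $s_h$ on $h$. Return the resulting set $S$, whose total weight is exactly $n-z$.

**Theorem 1.** *The returned set satisfies $\mathbb E|\mathtt{supp}(S)|\le20TK$ and*

$$\mathbb E\big(\mathtt{Cost}_{-z}(\mathbb P,S)-V\big)^+=O\Big(\frac{V+R}{\sqrt T}\Big).$$

*In particular, if $R=O(V)$ and $T=C/\epsilon^2$ for a large constant $C$, then with probability at least $1/2$ the set $S$ has $O(K/\epsilon^2)$ points and cost at most $(1+\epsilon)V$.*

The proof has three lemmas. Lemma 1 truncates the dual contribution of each group at levels that do not depend on the prices. Lemma 2 splits the prices into a part with $O(K)$ parameters and a remainder that can be treated point by point. Lemma 3 bounds the resulting errors.

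We first record two estimates. By Minkowski's inequality,

$$\sum_{a\in A_h}s_a\sigma_a^2\le9s_hr_h^2,\qquad\text{and hence}\qquad\sum_as_a\sigma_a^2\le18R.\tag{4}$$

If $q_a=1$ then $\xi_a=1$. Otherwise,

$$\frac{y_a}{q_a}\le\frac1T,\qquad\frac{s_a\sigma_a^2}{q_a}\le\frac R{TK}.\tag{5}$$

Now fix $j$. Write $f_{ap}=f^j_{ap}$, $w_p=w_{P_j}(p)$ and $\ell_{ap}=\|a-p\|$. For $a\in A_h$, define

$$D_h^2=\frac1{s_h}\sum_{a'\in A_h,\,p}f_{a'p}\ell_{a'p}^2,\qquad L_{ap}=\sigma_a(2\ell_{ap}+\sigma_a),\qquad\Delta_{ap}=\sigma_a(2\ell_{ap}+6D_h+3\sigma_a).$$

Also let

$$L_h=\sum_{a\in A_h,\,p}f_{ap}L_{ap},\qquad Y_h=\Big(L_h-\lambda_h\sum_{a\in A_h,\,p}\xi_af_{ap}L_{ap}\Big)^+.$$

None of these quantities involves prices. Given prices $\beta\ge0$, we set

$$\psi_h=\min_p\big((\|h-p\|+2r_h)^2+\beta_p\big),\qquad u_{ap}=(\ell_{ap}+\sigma_a)^2+\beta_p-\psi_h.$$

The triangle inequality gives $u_{ap}\ge0$, and by definition

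$$\ell_{ap}^2+\beta_p-u_{ap}=\psi_h-L_{ap}.\tag{6}$$

Let $\Phi_h$ be the contribution of group $h$, including the weight it places on its anchor, to $\sum_xw_S(x)\varphi(x)$.

**Lemma 1.** *For all prices and every group,*

$$\Phi_h\le s_h\psi_h-L_h+Y_h+\sum_{a\in A_h,\,p}\xi_af_{ap}\min\{u_{ap},\Delta_{ap}\}.$$

*Proof.* Let $p_h$ attain the minimum in $\psi_h$, and let $\ell=\|h-p_h\|$.

First suppose $\ell\le3(D_h+r_h)$. For $a\in A_h$ and any $p$,

$$\varphi(a)\le(\ell+\rho_a)^2+\beta_{p_h}\le\psi_h+6(D_h+r_h)\rho_a+\rho_a^2\le\psi_h+\Delta_{ap}-L_{ap},$$

because $\Delta_{ap}-L_{ap}=6D_h\sigma_a+2\sigma_a^2$. By (6), we also have $\varphi(a)\le\psi_h+u_{ap}-L_{ap}$. Average the smaller of these two bounds over $p$, with weights $f_{ap}/s_a$. Since $\varphi(h)\le\psi_h$, we obtain

$$\Phi_h\le s_h\psi_h+\lambda_h\sum_{a\in A_h,\,p}\xi_af_{ap}\big(\min\{u_{ap},\Delta_{ap}\}-L_{ap}\big).$$

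The minima are nonnegative and $\lambda_h\le1$, so the lemma follows in this case.

Now suppose $\ell>3(D_h+r_h)$. We use $p_h$ to bound $\varphi$ on the whole group. By (3) and Minkowski's inequality,

$$\Phi_h\le s_h\big((\ell+r_h)^2+\beta_{p_h}\big)=s_h(\psi_h-2r_h\ell-3r_h^2)\le s_h\psi_h-s_h(6r_hD_h+9r_h^2).$$

By Cauchy–Schwarz and (4), $L_h\le s_h(6r_hD_h+9r_h^2)$. Thus $\Phi_h\le s_h\psi_h-L_h$, and the remaining terms in the lemma are nonnegative. ∎

We next define the *reduced prices* $\beta^0$. For an exceptional point, let $\beta^0_p=\beta_p$. For a regular point, let

$$\beta_p^0=\max\Big\{0,\ \max_{h}\max_{a\in A_h}\big(\psi_h-(\ell_{ap}+\sigma_a)^2\big)\Big\}.$$

Put $b_p=\beta_p-\beta_p^0$. Since every $u_{ap}$ is nonnegative, we have $0\le b_p\le\beta_p$. Also $u_{ap}-b_p\ge0$, by the definition of $\beta^0_p$. Let

$$g_{ap}=\min\{u_{ap}-b_p,\ \Delta_{ap}\}.$$

**Lemma 2.** *We have $\mathcal W^2_{-z}(P_j,S)\le V_j+Z_1+Z_2+Z_3$, where*

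$$Z_1=\sum_hY_h,\qquad Z_2=\sup_{\beta\ge0}\Big(\sum_{a,p}(\xi_a-1)f_{ap}g_{ap}\Big)^+,$$

$$Z_3=\sum_{p\text{ regular}}\int_0^\infty\Big(\sum_{a:\,\Delta_{ap}>t}\xi_af_{ap}-w_p\Big)^+dt.$$

*Moreover, the functions $(a,p)\mapsto g_{ap}/\Delta_{ap}$ form a class of pseudo-dimension $O(K)$.*

*Proof.* Let $U_p=\sum_af_{ap}\le w_p$. Summing (6) against the flows gives

$$\sum_h(s_h\psi_h-L_h)=V_j+\sum_pU_p\beta_p-\sum_{a,p}f_{ap}u_{ap}.$$

By Lemma 1, the dual value of $\beta$ in Claim 1 is therefore at most

$$V_j+Z_1+\sum_{a,p}\xi_af_{ap}\min\{u_{ap},\Delta_{ap}\}-\sum_{a,p}f_{ap}u_{ap}-\sum_p(w_p-U_p)\beta_p.$$

We apply the inequalities

$$\min\{u_{ap},\Delta_{ap}\}\le g_{ap}+\min\{b_p,\Delta_{ap}\},\qquad u_{ap}\ge g_{ap}+b_p,\qquad\beta_p\ge b_p$$

to the three sums, respectively. The dual value is then at most

$$V_j+Z_1+Z_2+\sum_p\Big(\sum_a\xi_af_{ap}\min\{b_p,\Delta_{ap}\}-w_pb_p\Big).$$

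The term of $p$ equals $\int_0^{b_p}\big(\sum_{a:\Delta_{ap}>t}\xi_af_{ap}-w_p\big)dt$, which vanishes if $p$ is exceptional. So the last sum is at most $Z_3$.

For the second statement, let $\theta$ list the values $\psi_h$, the exceptional prices, and one coordinate equal to $0$. It has at most $2K+1$ coordinates. Each $\beta^0_p$ is a maximum of coordinates of $\theta$ shifted by constants, and $u_{ap}-b_p=(\ell_{ap}+\sigma_a)^2+\beta_p^0-\psi_h$. Hence Claim 2 applies. ∎

**Lemma 3.** *Each of $Z_1,Z_2,Z_3$ has expectation $O((V_j+R)/\sqrt T)$.*

*Proof.* Let $F_a=\sum_pf_{ap}\Delta_{ap}$ and $B_a=\sum_pf_{ap}(2\ell_{ap}+6D_h+3\sigma_a)^2$ for $a\in A_h$. Cauchy–Schwarz gives $F_a^2\le s_a\sigma_a^2B_a$, and (4) gives $\sum_aB_a=O(V_j+R)$. Together with (4) and (5), this yields

$$\sum_aF_a=O(V_j+R),\qquad\sum_{a:\,q_a<1}\frac{F_a^2}{q_a}=O\Big(\frac{(V_j+R)^2}{TK}\Big).\tag{7}$$

*The term $Z_1$.* Let $X_1=\sum_{a\in A_h}\xi_as_a/s_h$ and $X_2=\sum_{a\in A_h}\xi_as_a\rho_a^2/(s_hr_h^2)$. Both have mean at most $1$. By (5) and $\sigma_a\ge\max\{\rho_a,r_h\}$, both have variance at most $R/(TKs_hr_h^2)\le1/T$. Since $\lambda_h=1/\max\{1,X_1,X_2\}$,

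$$\mathbb E(1-\lambda_h)\le\mathbb E(X_1-1)^++\mathbb E(X_2-1)^+\le2/\sqrt T.$$

Furthermore,

$$Y_h\le(1-\lambda_h)L_h+\Big|\sum_{a\in A_h,\,p}(\xi_a-1)f_{ap}L_{ap}\Big|.$$

We have $L_{ap}\le\Delta_{ap}$, and there are at most $K$ groups. Hence

$$\mathbb EZ_1\le\frac2{\sqrt T}\sum_aF_a+\sqrt{K\sum\nolimits_{a:\,q_a<1}F_a^2/q_a},$$

and (7) applies.

*The term $Z_2$.* Use Claim 3 with $c_{ap}=f_{ap}\Delta_{ap}$ and $\kappa=O(K)$, and then (7).

*The term $Z_3$.* Fix a regular $p$ and a level $t$. The variable $X=\sum_{a:\Delta_{ap}>t}\xi_af_{ap}$ has mean $\mu\le w_p$. By (2) and (5), its variance is at most $\mu w_p/T$.

- If $\mu\ge w_p/2$, then $\mathbb E(X-w_p)^+\le\sqrt{\mu w_p/T}\le\mu\sqrt{2/T}$.
- Otherwise, the inequality $(x-c)^+\le x^2/(4c)$, with $x=X-\mu$ and $c=w_p-\mu$, gives $\mathbb E(X-w_p)^+\le\mu/(2T)$.

Integrating over $t$ and summing over $p$ gives $\mathbb EZ_3\le\sqrt{2/T}\sum_aF_a$. ∎

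*Proof of Theorem 1.* By (4), $\sum_aq_a\le19TK$, and the anchors add at most $K$ points. The variables $Z_i$ are nonnegative, so Lemmas 2 and 3 bound $\mathbb E(\mathcal W^2_{-z}(P_j,S)-V_j)^+$. We average this bound over $j$; no union bound over the $m$ inputs is needed. The last statement follows by applying Markov's inequality twice. ∎

**Theorem 2.** *Let $\epsilon\in(0,1)$. For every $S^*$ of total weight $n-z$, there is a set $S$ of the same total weight with $O(N/\epsilon^2)$ points and $\mathtt{Cost}_{-z}(\mathbb P,S)\le(1+\epsilon)\,\mathtt{Cost}_{-z}(\mathbb P,S^*)$.*

*Proof.* The optimal flows of $S^*$ form an $N$-spread plan. Choose $j$ with $V_j\le V$, and let $H=\mathtt{supp}(P_j)$. Then $R\le V_j\le V$, so Theorem 1 applies with $K=N$. ∎

## 4 $(1+\epsilon)$-Approximation in Arbitrary Dimension

To replace $N$ by $k$, we need a plan that is $k$-spread and has few anchors. One LP provides both. Fix $\epsilon,\delta\in(0,1]$.

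We use the following *filtering* of a family of closed balls. Scan the balls by increasing radius, and keep a ball if it is disjoint from all those already kept. The center of every ball is then within twice its radius of a kept center.

**(1) Solve the LP.** Let $\mathcal C$ be the set of all averages of $\lceil1/\epsilon\rceil$ input points, with repetition allowed. Minimize $V$ over nonnegative $s_a,y_a,f^j_{ap}$ with $a\in\mathcal C$. The constraints are (1), inequality (2) for all $p$, $\sum_as_a=n-z$, and $\sum_ay_a\le k$. Let $A=\{a:s_a>0\}$.

**(2) Choose the anchors.** Fix $j$ with $V_j\le V$, and use the notation $f_{ap},w_p,\ell_{ap},U_p$ of Section 3. Call $p\in P_j$ *tight* if $U_p\ge w_p/2$, and *loose* otherwise. For tight $p$ and for $a\in A$, let

$$e_p^2=\frac1{U_p}\sum_af_{ap}\ell_{ap}^2,\qquad e_a^2=\frac1{s_a}\sum_pf_{ap}\ell_{ap}^2.$$

Filter the balls $\mathbb B(p,2e_p)$ of the tight points, and let $H_0$ be the kept centers. Then use one of two options.

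- *Option (a).* Let $H$ consist of $H_0$ and all loose points.
- *Option (b).* Let $A'$ be the points of $A$ that receive less than half of their flow from tight points. Delete from the plan each $a\in A'$ with $s_a<y_a\delta z/k$. Filter the balls $\mathbb B(a,2e_a)$ of the remaining points of $A'$. Let $H$ consist of $H_0$ and the kept centers.

**(3) Sparsify.** Run the algorithm of Section 3 with $T=\Theta(1/\epsilon^2)$.

**Theorem 3.** *For any $m$ and $d$, each of the following can be computed in expected time $(mN)^{O(1/\epsilon)}$ times a polynomial in the input length:*

*(a) a set $S$ with $O((k+\hat z)/\epsilon^2)$ points and $\mathtt{Cost}_{-z}(\mathbb P,S)\le(1+\epsilon)\,\mathtt{OPT}_k$;*

*(b) a set $S$ with $O(k/(\delta\epsilon^2))$ points and $\mathtt{Cost}_{-z'}(\mathbb P,S)\le(1+\epsilon)\,\mathtt{OPT}_k$, for some $z'\in[z,(1+\delta)z]$.*

In both parts, $\mathtt{OPT}_k$ is the optimum with $z$ outliers. Lemma 4 bounds the LP value by the sampling argument of Inaba, Katoh and Imai [11]. Lemma 5 verifies the hypotheses of Theorem 1.

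**Lemma 4.** *The LP value satisfies $V\le(1+\epsilon)\,\mathtt{OPT}_k$.*

*Proof.* Consider a point $x$ of an optimal solution. Its flows from all $m$ inputs, after normalization, define a probability distribution on the input points. Let $\bar x$ be its mean and $v$ its variance. Serving these flows from a point $x'$ costs $w_S(x)(v+\|x'-\bar x\|^2)$.

The average $x'$ of $\lceil1/\epsilon\rceil$ independent samples has $\mathbb E\|x'-\bar x\|^2\le\epsilon v$. So we can move every $x$ into $\mathcal C$ while losing a factor of at most $1+\epsilon$. Merge coinciding points, and set $y_a=1$ on the resulting support and $y_a=0$ elsewhere. This solution is feasible. ∎

**Lemma 5.** *Both options give $R\le84V$. Option (a) gives $|H|\le3k+2\hat z$. Option (b) gives $|H|\le3k+8k/\delta$ and deletes weight at most $\delta z$.*

*Proof.* By Markov's inequality, a tight point $p$ sends at least $3U_p/4\ge3w_p/8$ flow into $\mathbb B(p,2e_p)$. By (2), this ball has $y$-weight at least $3/8$. The kept balls are disjoint, so $|H_0|\le3k$. Since $\mathtt d(p,H_0)\le4e_p$,

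$$\sum_a\sum_{p\text{ tight}}f_{ap}\,\mathtt d(p,H_0)^2\le16V.\tag{8}$$

We have $\sum_p(w_p-U_p)=z$. Hence the loose points have total weight at most $2z$, and there are at most $2\hat z$ of them.

For option (a), sum the inequality $\mathtt d(a,H)^2\le2\ell_{ap}^2+2\mathtt d(p,H)^2$ against the flows. By (8), $R\le34V$.

For option (b), the same summation over the tight points shows that $A\setminus A'$ contributes at most $68V$ to $R$. If $z=0$ then $A'$ is empty, so assume $z>0$. The deleted weight is at most $\sum_ay_a\delta z/k\le\delta z$.

A remaining point $a\in A'$ receives at least $s_a/4$ flow from the loose points in $\mathbb B(a,2e_a)$. By (2), their total weight is at least $s_a/(4y_a)\ge\delta z/(4k)$. Thus at most $8k/\delta$ of these balls are kept. Finally, $\mathtt d(a,H)\le4e_a$, so these points contribute at most $16V$ to $R$. ∎

*Proof of Theorem 3.* The plan has no exceptional points, and deletion does not increase its cost. We apply Theorem 1 with $K=\max\{k,|H|\}$. By Lemma 5, with probability at least $1/2$ the output has $O(K/\epsilon^2)$ points and cost at most $(1+\epsilon)V$. Both conditions can be checked, so we repeat until they hold. Lemma 4 and a rescaling of $\epsilon$ complete the proof. ∎

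**Analysis on running time.** The LP has $(mN)^{O(1/\epsilon)}$ variables, and the other steps are polynomial in its size. Square roots can be avoided by rounding each $q_a$ up to a rational number within a factor of two.

**Extension to general metrics.** Apart from Lemma 4, the proofs use only the triangle inequality. So Theorem 2 holds in every metric space. Theorem 3 holds in every finite metric space, with $\mathcal C$ equal to the whole space and time polynomial in the input length and $1/\epsilon$.

## 5 Matching Lower Bounds

In this section $z=0$, and $\epsilon>0$ is sufficiently small. We let

$$T=\frac{c}{\epsilon^2\log^{20}(1/\epsilon)},$$

where $c>0$ is a small absolute constant.

**Theorem 4.** *For every $N\ge\epsilon^{-2}$, there is a Euclidean instance with at most $N$ points per input in which every $(1+\epsilon)$-optimal barycenter has more than $T\lfloor N/2\rfloor$ points.*

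**Theorem 5.** *Fix $\epsilon$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm for Euclidean $k$-sparse WB always returns at most $Tk$ points with cost at most $(1+\epsilon)\mathtt{OPT}_k$. This holds even when $m$ depends only on $\epsilon$. It holds for randomized algorithms unless $\mathrm{NP}=\mathrm{RP}$.*

Both proofs use two lemmas. Lemma 6 turns a family of linear tests into a WB instance, in which a near-optimal solution must nearly match the prescribed outcomes of the tests. Lemma 7 supplies tests on which a distribution with $T$ points errs by about $1/\sqrt T$.

**Definition 3 (Test system).** Let $A,B,Q_1,\dots,Q_M$ be weighted subsets of $\mathbb Z^d$, each of total weight $n$. Suppose all their points have norm at most an integer $\Lambda\ge1$. Let $\mathcal X$ be the set of longest vectors among the sums $a+b$ with $a\in A$, $b\in B$. These sets form a *test system* if:

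1. Each $x\in\mathcal X$ has a unique representation $x=a(x)+b(x)$, and $\langle x,\cdot\rangle$ has a unique maximizer $q_i(x)$ on each $Q_i$.
2. For $\bar q(x)=\frac1M\sum_iq_i(x)$, both $\langle x,\bar q(x)\rangle$ and $\|\bar q(x)\|$ are constant on $\mathcal X$.

Let $\gamma=1/(20\Lambda^2)$. The associated WB instance consists of $M$ copies of $3A$, $M$ copies of $3B$, and the sets $3\gamma Q_1,\dots,3\gamma Q_M$. These factors scale the locations, not the weights. For a weighted set $\mu$ on $\mathcal X$, we write $a(\mu)$, $b(\mu)$ and $q_i(\mu)$ for its images.

**Lemma 6.** *There is an efficiently computable lower bound $V_0$ on the cost of every solution, with the following properties.*

*(i) If $a(\mu)=A$, $b(\mu)=B$, and $q_i(\mu)=Q_i$ for all $i$, then some solution with at most $|\mathtt{supp}(\mu)|$ points has cost $V_0$.*

*(ii) Let $\eta=504\Lambda^4\epsilon$. If $S$ has cost at most $(1+\epsilon)V_0$, then there is a weighted set $\mu$ on $\mathcal X$ with at most $|\mathtt{supp}(S)|$ points and total weight at least $(1-\eta)n$, such that $a(\mu)\le A$ pointwise and*

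$$\frac1M\sum_i\|q_i(\mu)-Q_i\|_1\le\eta n.\tag{9}$$

*Proof.* By condition 2, the value $C_0=\|x+\gamma\bar q(x)\|^2$ is the same for all $x\in\mathcal X$. Set

$$V_0=\frac1m\sum_j\sum_{p\in P_j}w_{P_j}(p)\|p\|^2-nC_0\le9\Lambda^2n.$$

Given $S$, take optimal flows, using the same flow for identical inputs. Couple these flows independently at each $s\in S$. This gives weighted tuples $(s,a,b,q_1,\dots,q_M)$. The $m$ input points of a tuple have centroid $o=a+b+\gamma\bar q$, where $\bar q=\frac1M\sum_iq_i$. Expanding the squares shows that the cost of $S$ equals $V_0$ plus the weighted sum of the *excesses*

$$\|s-o\|^2+C_0-\|o\|^2.$$

If $a+b\notin\mathcal X$, its squared norm is smaller than the maximum by at least $1$. Therefore $C_0-\|o\|^2\ge1-9\gamma\Lambda^2\ge1/2$.

Suppose instead that $a+b=x\in\mathcal X$, and that $q_i\ne q_i(x)$ for a fraction $\theta$ of the indices. By integrality, $\langle x,\bar q\rangle\le\langle x,\bar q(x)\rangle-\theta$. Also $\|\bar q\|^2\le\|\bar q(x)\|^2+4\theta\Lambda^2$. Hence

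$$C_0-\|o\|^2\ge2\gamma\theta-4\gamma^2\theta\Lambda^2\ge\gamma\theta.\tag{10}$$

All excesses are thus nonnegative. For (i), put the weight $\mu(x)$ at $x+\gamma\bar q(x)$ and use the tuple $a(x),b(x),q_1(x),\dots,q_M(x)$. Every excess is then zero.

For (ii), the total excess $\mathcal E$ is at most $9\Lambda^2\epsilon n$. Let $x(s)$ be a point of $\mathcal X$ nearest to $s$, and call a tuple *proper* if $a+b=x(s)$. If $a+b$ is another point of $\mathcal X$, then $\|s-o\|\ge1/2-\gamma\Lambda\ge1/4$. So every improper tuple has excess at least $1/16$, and their total weight is at most $16\mathcal E$.

Let $\mu$ collect the weight of each proper tuple at $x(s)$. Then $a(\mu)\le A$, and the bounds on its support and total weight hold. By (10), the left side of (9) is at most $16\mathcal E+2\mathcal E/\gamma\le56\Lambda^2\mathcal E\le\eta n$. ∎

**The tests.** For a *label* $\omega\in\mathbb F_2^\ell$, define $\chi(\omega)\in\{\pm1\}^D$ by

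$$\chi_I(\omega)=(-1)^{\prod_{i\in I}\omega_i},\qquad I\subseteq[\ell],\ |I|\le2.$$

Here $D=1+\ell+\binom\ell2$ and $\chi_\emptyset=-1$. For $J\subseteq[\ell]$, a *$J$-test* is a random vector $v\in\mathbb Z^D$ with independent coordinates:

- $v_\emptyset$ is uniform on the odd integers in $[-2D-1,2D+1]$;
- for nonempty $I\subseteq J$, $v_I$ is uniform on the list $(-2,0,0,2)$;
- all other coordinates are zero.

The number $\langle v,\chi(\omega)\rangle$ is odd and depends only on $\omega|_J$. We denote its sign by $\mathrm{sg}_v(\omega)$. When we take one set for each test, we list the equally likely outcomes with multiplicity.

**Lemma 7.** *(i) There are constants $c_{J,I}$ with $\mathbb E[\mathrm{sg}_v(\omega)\,v_I]=c_{J,I}\,\chi_I(\omega)$ for all $\omega$.*

*(ii) Every $\nu:\mathbb F_2^J\to\mathbb R$ satisfies $\mathbb E\big|\sum_\omega\nu(\omega)\,\mathrm{sg}_v(\omega)\big|\ge\|\nu\|_2/(6D)$.*

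*Proof.* Part (i) holds because $(v_I\chi_I(\omega))_I$ has the same distribution as $v$.

For (ii), first fix all coordinates except $v_\emptyset$. Let $\mathcal I=\{I\ne\emptyset:v_I\ne0\}$ and $t(\omega)=\sum_{I\in\mathcal I}v_I\chi_I(\omega)$. This sum determines how many of its terms are negative. So $\prod_{I\in\mathcal I}\chi_I(\omega)=G(t(\omega))$ for some $\pm1$-valued function $G$ on the even integers of $[-2D,2D]$. By telescoping,

$$G(t)=\frac{G(-2D)+G(2D)}2\,\mathrm{sign}(t+2D+1)+\sum_{\substack{|\theta|<2D\\ \theta\text{ odd}}}\frac{G(\theta+1)-G(\theta-1)}2\,\mathrm{sign}(t-\theta).$$

All coefficients lie in $[-1,1]$, and $\mathrm{sg}_v(\omega)=\mathrm{sign}(t(\omega)-v_\emptyset)$. Thus $X=\sum_\omega\nu(\omega)\prod_{I\in\mathcal I}\chi_I(\omega)$ satisfies

$$|X|\le(2D+2)\,\mathbb E_{v_\emptyset}\Big|\sum_\omega\nu(\omega)\,\mathrm{sg}_v(\omega)\Big|.$$

Now let $\mathcal I$ vary. After multiplication by an independent random sign, $X$ becomes $\sum_\omega\nu(\omega)(-1)^{F(\omega)}$, where $F$ is a uniform polynomial of degree at most two over $\mathbb F_2$.

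The values of $F$ are 4-wise independent. Indeed, any three distinct points of $\mathbb F_2^J$ are affinely independent. So, among up to four points, a product of two affine functions can equal $1$ at any chosen point and $0$ at the others.

It follows that $\mathbb EX^2=\|\nu\|_2^2$ and $\mathbb EX^4\le3\|\nu\|_2^4$. Hölder's inequality gives $\mathbb E|X|\ge\|\nu\|_2/\sqrt3$. Finally, $\sqrt3(2D+2)\le6D$, since $D\ge2$. ∎

**A step common to both proofs.** Both constructions have $\ell=O(\log(1/\epsilon))$ and $\Lambda=4D$. For small $c$ and $\epsilon$, we therefore have

$$\eta\le1/16,\qquad D\eta\sqrt T\le10^{-3}.\tag{11}$$

In both, $A$ has one point of weight $1$ for each of $n$ *vertices* $u$, and the points of $\mathcal X$ correspond to pairs $(u,\omega)$.

Suppose $S$ has at most $Tn$ points and cost at most $(1+\epsilon)V_0$. The set $\mu$ of Lemma 6(ii) splits into weighted label sets $\mu_u$, each of total weight at most $1$. Call $u$ *good* if $\mu_u$ has at most $8T$ labels and total weight at least $1/2$. By Markov's inequality, the fraction of vertices that are not good is at most $1/8+2\eta\le1/4$.

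Below, the $\mathbf e_u$ are standard basis vectors, and vectors of different kinds occupy disjoint blocks of coordinates.

*Proof of Theorem 4.* Take $n=\lfloor N/2\rfloor$ vertices, and choose $\ell$ with $\epsilon^{-2}/2<2^\ell\le\epsilon^{-2}$. Let $A=\{\mathbf e_u\}$, and let $B$ give the weight $n2^{-\ell}$ to each $\chi(\omega)$. For each $[\ell]$-test $v$, let $Q_v$ give the point $\mathbf e_u\pm v$ the weight $\Pr_\omega[\mathrm{sg}_v(\omega)=\pm1]$, for uniform $\omega$. Points of weight zero are omitted. Every set has at most $N$ points.

Here $\mathcal X=\{\mathbf e_u+\chi(\omega)\}$, and the maximizer in $Q_v$ is $\mathbf e_u+\mathrm{sg}_v(\omega)v$. By Lemma 7(i), this is a test system. The uniform weighting of $\mathcal X$ satisfies Lemma 6(i), so the optimal cost is $V_0$.

Suppose a solution with at most $Tn$ points has cost at most $(1+\epsilon)V_0$. Let $\nu_u(\omega)=\mu_u(\omega)-2^{-\ell}$. The quantity $|\sum_\omega\nu_u(\omega)\mathrm{sg}_v(\omega)|$ is at most the total error of $q_v(\mu)$ at the two points $\mathbf e_u\pm v$. By (9) and Lemma 7(ii), the average of $\|\nu_u\|_2$ is at most $6D\eta$.

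For a good vertex, the sum of $\nu_u$ over the support of $\mu_u$ is at least $1/2-8T2^{-\ell}\ge1/4$. Hence $\|\nu_u\|_2\ge1/(4\sqrt{8T})$. We conclude that $3/(16\sqrt{8T})\le6D\eta$, which contradicts (11). ∎

*Proof of Theorem 5.* We use two known results.

- Consider 3CNF formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. For some $\delta_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $\delta_0$ fraction of the clauses [8].
- Suppose a two-prover game has constant answer size and value at most $1-\delta_0/3$. Then its $r$-fold parallel repetition has value at most $2^{-\Omega(r)}$ [17].

*The graph.* The left vertices are the three cyclic orderings of each clause. The right vertices are five copies of each variable. Join each ordered clause to all copies of its variables. A variable occupies each of the three positions in exactly five ordered clauses. So the edges split into $15$ disjoint perfect matchings, each of which uses a single position.

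A left label is a satisfying assignment of the ordered clause. A right label is $000$ or $111$. An edge is satisfied if its two labels agree at its position. If the formula is satisfiable, all edges can be satisfied. In the other case at most a $1-\delta_0/3$ fraction can be, as we see by considering each copy index separately.

Take the $r$-fold product of this graph, with $r=O(\log(1/\epsilon))$, so that the latter fraction falls below $\epsilon^4/256$. Labels now lie in $\mathbb F_2^\ell$ with $\ell=3r$. The edges split into $15^r$ disjoint perfect matchings $\pi$. All edges of $\pi$ require agreement on the same set $J_\pi$ of $r$ coordinates. Let $k=n$ be the number of vertices.

The *type* $\tau(u)\in\{\pm1\}^{3r+1}$ records the side $\varsigma(u)\in\{\pm1\}$ of $u$ and the signs of its literals. For right vertices we set these signs to $+1$. The type determines the allowed labels.

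*The instances.* A *histogram* assigns a nonnegative integer to each allowed pair $(\tau,\omega)$, so that the total for each type equals the number of vertices of that type. For fixed $\epsilon$ there are polynomially many histograms. For each of them, we build the following sets.

- $A$ contains $\mathbf e_u+\tau(u)$ with weight $1$, for each vertex $u$.
- $B$ contains $\tau+\varsigma\chi(\omega)$ with its histogram weight, where $\varsigma$ is the side recorded in $\tau$. Points of weight zero are omitted.
- For each matching $\pi$ and each $J_\pi$-test $v$, the set $Q_{\pi,v}$ contains both points $\mathbf e_u+\mathbf e_{u'}\pm v$ with weight $1$, for each $uu'\in\pi$.

A sum $a+b$ is longest exactly when its two types agree. So $\mathcal X$ consists of points $x=\mathbf e_u+2\tau(u)+\varsigma(u)\chi(\omega)$ with $\omega$ allowed at $u$. The maximizers are

$$q_{\pi,v}(x)=\mathbf e_u+\mathbf e_{\pi(u)}+\varsigma(u)\,\mathrm{sg}_v(\omega)\,v.$$

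Let $\bar c_I$ be the average of $c_{J_\pi,I}$ over $\pi$. Lemma 7(i) gives

$$\langle x,\bar q(x)\rangle=1+\sum_I\bar c_I,\qquad\|\bar q(x)\|^2=1+15^{-r}+\sum_I\bar c_I^2.$$

Thus we have a test system, and its number of sets depends only on $\epsilon$.

*Completeness.* Take a labeling that satisfies all edges, together with its histogram. Put weight $1$ on the corresponding point of $\mathcal X$ for each vertex. The ends of an edge of $\pi$ agree on $J_\pi$ and lie on opposite sides. So they select opposite signs of $v$ in every $Q_{\pi,v}$. By Lemma 6(i), $\mathtt{OPT}_k=V_0$.

*Soundness.* Suppose that, for some histogram, a solution with at most $Tk$ points has cost at most $(1+\epsilon)V_0$. For $uu'\in\pi$, let $\nu_{uu'}$ be the difference of the projections of $\mu_u$ and $\mu_{u'}$ to $J_\pi$.

The weights of $q_{\pi,v}(\mu)$ at the two points $\mathbf e_u+\mathbf e_{u'}\pm v$ differ by $|\sum_\omega\nu_{uu'}(\omega)\mathrm{sg}_v(\omega)|$. Their weights in $Q_{\pi,v}$ are equal, and each matching has $n/2$ edges. So (9) and Lemma 7(ii) show that the average of $\|\nu_{uu'}\|_2$ over all edges is at most $12D\eta$.

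At least half of the edges have two good ends. If the two projected supports of such an edge are disjoint, then $\|\nu_{uu'}\|_2\ge1/(2\sqrt{8T})$. By Markov's inequality and (11), this happens for at most a fraction $24\sqrt{8T}D\eta<1/4$ of all edges.

Hence at least a quarter of the edges have two good ends whose supports contain agreeing labels. Give each good vertex an independent uniform label from its support, and give the other vertices any allowed label. The expected fraction of satisfied edges is at least $\frac14(8T)^{-2}\ge\epsilon^4/256$. The formula must therefore be satisfiable.

Finally, run the assumed algorithm on the instance of every histogram. Accept if some output has at most $Tk$ points and cost at most $(1+\epsilon)V_0$, which we check by LP. This decides the NP-hard problem. If the algorithm is randomized, the error is one-sided. ∎

## 6 Conclusions

We have shown that the factor $1+\epsilon$ for $k$-sparse WB costs a factor $1/\epsilon^2$ in the support, up to polylogarithmic terms, and that the upper bound extends to outliers. The number of distributions, their sizes and the dimension do not affect this bound. One case remains open: our algorithm for exactly $z$ outliers uses $O((k+\hat z)/\epsilon^2)$ points, and we do not know whether the term $\hat z$ can be removed.

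## A Omitted Proofs

### A.1 The Proof of Claim 2

The counting argument is the classical one for dual transportation polyhedra [3]. Suppose $M$ elements admit all $2^M$ patterns, and fix one witness $\theta$ for each pattern. By monotonicity, we may remove the functions $G_e$ and adjust the thresholds $\tau_e$. The bit of $e$ is then $1$ exactly when

$$\theta_i+c_{e,i}-\tau_e\le\theta_{i(e)}\quad\text{for all }i.$$

The condition for $i=i(e)$ does not depend on $\theta$, so it must hold. Put $c'_{e,i(e)}=0$, and $c'_{e,i}=c_{e,i}-\tau_e$ for $i\ne i(e)$. The bit now records whether $i(e)$ maximizes $\theta_i+c'_{e,i}$.

Decrease each $c'_{e,i}$ with $i\ne i(e)$ slightly, and then perturb the witnesses by a much smaller amount. This preserves all patterns and makes all maximizers unique. Each witness now defines a map $\phi$ that sends an element to its maximizer. Distinct patterns give distinct maps.

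Two distinct maps $\phi,\phi'$ cannot use every index equally often. If they did, the coordinates of $\theta$ would cancel when we sum over the elements. The witness of $\phi$ would then give $\sum_ec'_{e,\phi(e)}>\sum_ec'_{e,\phi'(e)}$, and the witness of $\phi'$ would give the opposite inequality. Therefore

$$2^M\le\binom{M+|I|}{|I|}\le\big(\mathrm e\,(1+M/|I|)\big)^{|I|},$$

which implies $M\le4|I|$. ∎

### A.2 The Proof of Claim 3

The indices with $q_a=1$ contribute nothing, so we omit them. Let $\mathcal V$ consist of the zero vector and the vectors $(\xi_a\sum_pc_{ap}g(a,p))_a$ for $g\in\mathcal G$. By symmetrization [12], the expectation is at most $2\,\mathbb E\sup_{x\in\mathcal V}\langle\zeta,x\rangle$, where $\zeta$ is a vector of independent uniform signs.

Condition on $\xi$, and let $\Gamma^2=\sum_a\xi_a^2F_a^2$. All vectors of $\mathcal V$ have norm at most $\Gamma$, and we may assume $\Gamma>0$. Define the probability measure $\nu(a,p)=\xi_a^2F_ac_{ap}/\Gamma^2$. By Cauchy–Schwarz, the squared distance between the vectors of $g$ and $g'$ is at most

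$$\sum_a\xi_a^2F_a\sum_pc_{ap}\big(g(a,p)-g'(a,p)\big)^2\le\Gamma^2\|g-g'\|_{L_1(\nu)}.$$

Haussler's theorem [9] states that, for every probability measure $\nu$ and every $t\in(0,1]$, the class $\mathcal G$ has a $t$-cover in $L_1(\nu)$ of size at most $\mathrm e(\kappa+1)(2\mathrm e/t)^\kappa$. So the Euclidean covering numbers of $\mathcal V$ satisfy $\log\mathcal N(\mathcal V,t\Gamma)=O(\kappa\log(2/t))$. Dudley's entropy bound [12] now gives

$$\mathbb E_\zeta\sup_{x\in\mathcal V}\langle\zeta,x\rangle=O\Big(\int_0^\Gamma\sqrt{\log\mathcal N(\mathcal V,t)}\,dt\Big)=O(\sqrt\kappa\,\Gamma).$$

Since $\mathbb E\Gamma^2=\sum_aF_a^2/q_a$, Jensen's inequality completes the proof. ∎
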